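# INCREASING THE CAPACITY OF A NETWORK: A SHORT PROOF OF FULKERSON'S BUDGET THEOREM

Claude

*Autonomous unpublished manuscript*

## SUMMARY

For a network with nonnegative integral capacities, positive integral unit costs of added capacity, and a chain from source to sink, Fulkerson's labeling algorithm yields finitely many integral flows from which an optimal allocation of every budget can be read off. This note gives a short, self-contained proof of that theorem, valid for every order of labeling.

The proof maintains one property: each link carries a flow that maximizes its own profit. A single inequality in one variable replaces the case-by-case verification of optimality conditions.

## 1. Introduction

Suppose that extra capacity can be bought on each link of a network at a fixed price per unit. What purchases allow the greatest flow for a given outlay? For integral data, Fulkerson [1, Theorem 2] answered this question for all outlays at once. His algorithm generates a finite list of flows. A budget lying between the costs of two neighbors in the list is handled by interpolating between them, and a larger budget by adding flow along one chain.

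His proof carries six conditions on flows and node numbers through an induction. Three are verified, the last by separating four cases, and the others are left to the reader. One dual program then shows that the listed flows are optimal, and a second deals with the remaining budgets.

The simplest alternative we know is to replace each link by two parallel links, one free and bounded, the other costly and unbounded, and to apply the primal-dual theory of minimal cost flows [2, Chapter III; 3, Chapters 9 and 14]. A recent account of the primal-dual argument is [4, Theorems 3.2 and 3.3]; Hu [5] treats the budget problem through convex link costs. To obtain Fulkerson's theorem from parallel links, one must match his computation with a computation in the doubled network, prove an optimality criterion, check by cases that its slackness conditions persist, and translate back to budgets.

The proof below needs no second network and no dual program. It shows that each link flow maximizes a concave function with integral slopes. A flow change moves within the interval of maximizers. A change of node numbers tilts the function upward by one unit, in a direction in which it was falling by at least one unit. Optimality follows by summing over the links.

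The theorem, the algorithm, and the use of related problems are Fulkerson's. The property we maintain is a known equivalent of complementary slackness, found in the theory of convex network flows of Minty [6], Rockafellar [7], and Bertsekas [8]. The passage from a related problem to a budget problem is Everett's multiplier argument [9]. Inequality (6) is a one-variable instance of the idea behind exact perturbation and weak sharp minima [10, 11]. Our contribution is only the shorter proof obtained by applying these ideas directly to the labeling rules. No result from these sources is assumed.

Sections 2 and 3 state the budget problem and the related problems. Section 4 describes the algorithm, and Section 5 illustrates it. The proofs are in Section 6.

## 2. The Budget Problem

The network has nodes $P_0,\dots,P_n$, with source $P_0$ and sink $P_n\ne P_0$. Each oriented link $P_iP_j$ has an integral capacity $c_{ij}\ge0$ and an integral cost $a_{ij}>0$ per unit of added capacity. A *chain* follows the orientations of its links, while a *path* need not. The *length* of a chain is the sum of its $a_{ij}$. We assume that some chain leads from $P_0$ to $P_n$.¹

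A *flow* of *value* $v\ge0$ is a set of numbers $x_{ij}\ge0$ with

$$
\sum_j (x_{ij}-x_{ji})=
\begin{cases} v & (i=0),\\ 0 & (0<i<n),\\ -v & (i=n).\end{cases}
\tag{1}
$$

Write $z^+=\max(0,z)$. A *plan* $(x,y,v)$ consists of a flow $x$, its value $v$, and added capacities

$$
y_{ij}\ge (x_{ij}-c_{ij})^+ . \tag{2}
$$

Its *cost* is $\sum a_{ij}y_{ij}$. The plans form a convex set. By *the plan of a flow* we mean the one with equality throughout (2).

Given a real number $b\ge0$, the *budget problem* asks for a plan of greatest value among those of cost $b$.

¹ This is tacit in [1]. Without such a chain, no expenditure permits a flow of positive value.

## 3. The Related Problems

For $t=0,1,2,\dots$, *related problem* $t$ asks for a plan, of any cost, that maximizes

$$
tv-\sum_{i,j}a_{ij}y_{ij}. \tag{3}
$$

Given integral node numbers $\pi_i$ with $\pi_0=0$ and $\pi_n=t$, define the *profit* of link $P_iP_j$ by

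$$
g_{ij}(z)=(\pi_j-\pi_i)\,z-a_{ij}(z-c_{ij})^+\qquad(z\ge0). \tag{4}
$$

This function is concave and has integral slopes, namely $\pi_j-\pi_i$ up to $c_{ij}$ and $\pi_j-\pi_i-a_{ij}$ thereafter.

Multiplying (1) by $-\pi_i$ and summing gives $\sum(\pi_j-\pi_i)x_{ij}=tv$. Hence, by (2), every plan satisfies

$$
tv-\sum_{i,j}a_{ij}y_{ij}\le\sum_{i,j}g_{ij}(x_{ij}), \tag{5}
$$

with equality for the plan of a flow.

## 4. The Algorithm

We state Fulkerson's algorithm with his labeling rules collected in a table. Given the current flow and node numbers, a link $P_iP_j$ has the following *room* in each direction.

| $\pi_j-\pi_i$ | Room from $P_i$ to $P_j$ | Room from $P_j$ to $P_i$ |
|---|---|---|
| $0$ | $c_{ij}-x_{ij}$ | $x_{ij}$ |
| $a_{ij}$ | $\infty$ | $x_{ij}-c_{ij}$ |
| any other value | $0$ | $0$ |

The rows are the 0-admissible, $a$-admissible, and inadmissible links of [1].

Put $x^0=0$ and $\pi^0=0$. *Stage* $t$, for $t=0,1,\dots$, starts from $x^t,\pi^t$ with only $P_0$ labeled.

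**Step A.** (Labeling.) Each new label records the link by which its node was reached. The order of labeling within each part is arbitrary.

(A1) As long as some link has infinite room from a labeled node to an unlabeled one, label the latter. If $P_n$ is reached, set $T=t$ and stop; the labels trace a chain from $P_0$ to $P_n$, called the *final chain*. Otherwise let $L$ be the set of labeled nodes.

(A2) Continue labeling, now allowing any positive room. If $P_n$ is reached, go to Step B. If it cannot be reached, go to Step C.

**Step B.** (Changing the flow.) The labels trace a simple path from $P_0$ to $P_n$. Let $h$ be the least room along it, which is finite because the path leaves $L$. Increase the flow by $h$ on the links traversed forward, and decrease it by $h$ on those traversed backward. Erase the labels outside $L$ and return to A2.

**Step C.** (Changing the node numbers.) Add 1 to $\pi_i$ at every unlabeled node. Call the current flow and the new numbers $x^{t+1},\pi^{t+1}$, and begin stage $t+1$.

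In Step C the source is labeled and the sink is not. Thus $\pi_0=0$ and $\pi_n=t$ during stage $t$. We write $(x^t,y^t,v^t)$ for the plan of $x^t$, and $b^t$ for its cost.

## 5. An Example

Take the links $P_0P_1,\ P_0P_2,\ P_1P_2,\ P_1P_3,\ P_2P_3$, in this order, with capacities $1,0,1,0,1$ and unit costs $2,1,2,1,3$. The computation gives:

| $t$ | $\pi^t$ | $x^t$ | $v^t$ | $b^t$ |
|---|---|---|---|---|
| 1 | $(0,1,1,1)$ | $(1,0,1,0,1)$ | 1 | 0 |
| 2 | $(0,1,1,2)$ | $(1,0,1,0,1)$ | 1 | 0 |
| 3 | $(0,2,1,3)$ | $(1,1,0,1,1)$ | 2 | 2 |

In stage 2 the profit $g_{12}$ has slopes $0,-2$, so its maximizers fill $[0,1]$. One unit is sent along the path $P_0,P_2,P_1,P_3$, which moves $x_{12}$ from one end of this interval to the other. After that, only $P_0$ and $P_2$ can be labeled.

Step C changes the slopes of $g_{12}$ to $-1,-3$, and $x_{12}=0$ remains a maximizer. It changes those of $g_{01}$ from $1,-1$ to $2,0$, and $x_{01}=1$ remains a maximizer.

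Stage 3 finds the final chain $P_0,P_1,P_3$. By Theorem 2 below, the greatest attainable value is $1+b/2$ for $0\le b\le2$, and $2+(b-2)/3$ for $b>2$.

## 6. Theorems and Proofs

The assumptions of Section 2 remain in force, and the statements apply to every run of the algorithm.

**Theorem 1.** *Throughout the computation, $x$ is an integral flow and each $x_{ij}$ maximizes the current profit $g_{ij}$ over all real $z\ge0$.*

*Proof.* At the start, $g_{ij}(z)\le0=g_{ij}(0)$.

Suppose the assertion holds before some step. The maximizers of $g_{ij}$ form the interval $[0,c_{ij}]$ if its first slope is zero, the interval $[c_{ij},\infty)$ if its second slope is zero, and otherwise the single point $x_{ij}$. So the table says that *the two rooms of a link are the distances from $x_{ij}$ to the upper and lower ends of its interval of maximizers.*

Step B therefore keeps each $x_{ij}$ in that interval. It also preserves (1), with $v$ increased by the positive integer $h$.

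Step C replaces $g_{ij}(z)$ by $g_{ij}(z)+\varepsilon z$. Here $\varepsilon=1$ if only the end $P_i$ is labeled, $\varepsilon=-1$ if only $P_j$ is labeled, and $\varepsilon=0$ otherwise. We must show that

$$
\varepsilon\,(z-x_{ij})\le g_{ij}(x_{ij})-g_{ij}(z)\qquad(z\ge0). \tag{6}
$$

The right side is nonnegative, so suppose the left side is positive. Since labeling has stopped, the link has no room from its labeled end to its unlabeled end. That is, no maximizer lies beyond $x_{ij}$ in the direction of $z$. The concave function $g_{ij}$ therefore falls strictly on the way from $x_{ij}$ to $z$. Its slopes are integers, so it falls by at least $|z-x_{ij}|$. This proves (6). ∎

**Corollary.** *The plan of every flow held during stage $t$ solves related problem $t$. In particular, this is true of $x^t$ and, when the stage ends in Step C, of $x^{t+1}$.*

*Proof.* For the node numbers $\pi^t$, such a plan gives equality in (5) and maximizes every term on the right. ∎

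We next check that the computation stops. Each path used in Step B leaves $L$ once and never returns, since the labels in $L$ were assigned from within $L$. The total room from $L$ to the other nodes, a finite nonnegative integer, thus drops by $h\ge1$ at each flow change. Hence every stage is finite.

To *extend* a plan by $\theta\ge0$ along a chain from $P_0$ to $P_n$, add $\theta$ to $v$ and to both $x_{ij}$ and $y_{ij}$ on each link of the chain. The result is a plan. If the chain has length $\ell$, then

$$
\text{the cost changes by }\theta\ell,\quad\text{and the form (3) by }\theta(t-\ell). \tag{7}
$$

Related problem $t$ is therefore unbounded for $t>\ell$, and by the Corollary no such stage is reached. So the computation stops at some stage $T$.

Each link of the final chain has $a_{ij}=\pi_j-\pi_i$, so this chain has length $\pi_n-\pi_0=T$. It follows that $T\ge1$, that the final chain is a shortest one, and that $T$ is the last index for which the related problem is bounded.

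For $0\le t<T$, the Corollary gives $b^{t+1}-b^t=t(v^{t+1}-v^t)\ge0$. Since $b^0=0$, the costs are integers satisfying

$$
0=b^1\le b^2\le\dots\le b^T .
$$

The following theorem therefore covers every budget.

**Theorem 2** (Fulkerson).

(a) *If $1\le t<T$ and $b=\alpha b^t+(1-\alpha)b^{t+1}$ with $0\le\alpha\le1$, the budget problem is solved by*

$$
(x,y,v)=\alpha\,(x^t,y^t,v^t)+(1-\alpha)\,(x^{t+1},y^{t+1},v^{t+1}).
$$

(b) *If $b\ge b^T$, it is solved by the plan $(x,y,v)$ obtained by extending $(x^T,y^T,v^T)$ by $(b-b^T)/T$ along the final chain.*

*In both cases $y_{ij}=(x_{ij}-c_{ij})^+$.*

*Proof.* In (b), put $t=T$. The stated plan costs $b$ and solves related problem $t$. In (a) this holds because it is a convex combination of two solutions of that problem. In (b) it follows from the Corollary and (7) with $\ell=T$.

Any plan of cost $b$ and value $v'$ therefore satisfies

$$
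tv'-b\le tv-b,
$$

and $v'\le v$ because $t\ge1$. Finally, equality holds in (2), since otherwise lowering some $y_{ij}$ would increase (3). ∎

Although the proof has not used them, the dual solutions given in [1] are also at hand. The dual of the budget problem minimizes $\sum c_{ij}\gamma_{ij}+b\sigma$ subject to

$$
\pi_n-\pi_0\ge1,\qquad (\pi_j-\pi_i)^+\le\gamma_{ij}\le\sigma a_{ij}.
$$

Take $t$ and $v$ as in the last proof, and let $d_{ij}=\pi^t_j-\pi^t_i$. Since $g_{ij}$ has a maximum in stage $t$, we have $d_{ij}\le a_{ij}$, and that maximum is $c_{ij}d_{ij}^+$. Equality in (5) gives

$$
tv-b=tv^t-b^t=\sum_{i,j}c_{ij}d_{ij}^+ .
$$

Thus $\pi_i=\pi_i^t/t$, $\gamma_{ij}=d_{ij}^+/t$, $\sigma=1/t$ is a feasible dual solution of value $v$, and hence an optimal one.
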